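# ON A SHORT PROOF OF OPTIMALITY FOR DELAUNAY INCIDENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Azevedo and Simpson showed that a Delaunay triangulation of suitably rescaled points in the plane minimizes the maximum error of piecewise linear interpolation of a quadratic with positive definite Hessian. A short proof is given that starts from the circle test on adjacent triangles and ends with Jensen's inequality. It needs no edge-swapping algorithm, no general position assumption, and no theorem passing from the local test to globally empty circles or a convex hull. The error is shown to be least at every point. For the convex hull of $N$ points, a standard algorithm finds the triangulation in $O(N\log N)$ time, which is best possible for algorithms that branch on sign tests.

**Key words.** Delaunay triangulation, linear interpolation, optimal incidence, convexity

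**AMS(MOS) subject classifications.** 65D05, 68U05

## 1. Introduction.

This paper concerns the choice of a triangulation, with given vertices in the plane, for the linear interpolation of a strictly convex quadratic. D'Azevedo and Simpson [4] proved that the maximum error is minimized, both locally and globally, by a Delaunay triangulation in coordinates that make the level curves circular. We reprove their theorem from one observation: *the Delaunay interpolant is convex on each triangle of any competing triangulation.* It therefore lies below the competing interpolant.

The proof in [4] computes the maximum error on a triangle, compares the two diagonals of a quadrilateral in several cases, and appeals to Lawson's edge swapping [8]. Rippa [13] extended the result to $L_p$ norms, and Rajan [12] and Melissaratos [9] gave versions in higher dimensions. The simplest proof known to us lifts the vertices to a paraboloid [6]; for this method see [2], [3], [14], and for a recent use, [10]. Starting from the edge test used in [4], it has three steps.

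(a) A point lies inside a circle exactly when its lift lies below the corresponding plane.

(b) If every edge passes the test, then no circumcircle encloses any vertex, so the lifted triangles form the lower convex hull. This is Delaunay's lemma [5].

(c) Every other lifted triangulation lies on or above that hull.

Step (b) is the substantial one. We keep (a) and show that (b) is unnecessary. A usual proof of (b) follows segments across the mesh, perturbing those that run into vertices, and deduces a global support property. We follow only segments inside a competing triangle. These cannot run into a vertex, and no global property is needed afterwards. Indeed, our argument applies unchanged to nonconvex regions, where (b) can fail.

The saving is thus the removal of (b). If globally empty circles are assumed at the outset, then (a) and (c) already take only a few lines, and we do not claim to shorten them. The pointwise inequality that we obtain is also known, as is its extension to nonconvex regions [14].

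Two examples follow. In § 2 we record the two elementary facts that we need about the error, and in § 3 we prove the theorem.

### 1.1. Example 1.

The mechanism is visible in the first example of [4]. Interpolate $\lambda_1x^2+\lambda_2y^2$, with $\lambda_1>\lambda_2>0$, at $(\pm1,0)$ and $(0,\pm1)$. The vertical and horizontal diagonals give, respectively,

$$\lambda_2+(\lambda_1-\lambda_2)|x| \qquad\text{and}\qquad \lambda_1-(\lambda_1-\lambda_2)|y|.$$

The first function is convex. On each triangle of the horizontal choice, the second function is the linear interpolant of the first, and so lies above it. No maximum error has to be computed.

### 1.2. Example 2.

The corollary in [4] asserts global optimality for the Delaunay incidence, and we prove it in that form. An informal sentence in [4, § 3.1] could be read as asserting it for *every* locally optimal incidence. That reading is false, because the two diagonals of a quadrilateral may tie. Interpolate $x^2+y^2$ at

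$$A=(-4,0),\quad B=(4,0),\quad C=(0,-8),\quad D=(1,2),\quad E=(-2,1).$$

The triangulation $\{ABC,ABD,ADE\}$ is locally optimal and has maximum error $25$, while $\{ACE,BCE,BDE\}$ has maximum error below $24$. The arithmetic is in Appendix B.

## 2. Model problem error function.

A *triangulation* of a region $\Omega$ with vertex set $V$ is a finite family of closed nondegenerate triangles with union $\Omega$, whose corners make up $V$, and any two of which meet in a common edge, a common corner, or not at all. In particular, a triangle contains no point of $V$ except its own corners. In [4], $\Omega$ is the convex hull of $V$.

Let $f$ be a quadratic on the plane with quadratic part $\mathbf x^tH\mathbf x$, where $H$ is symmetric and positive definite. Write $\ell_T$ for the affine function that agrees with $f$ at the corners of a triangle $T$. The interpolant $p_{\mathcal T}$ of a triangulation $\mathcal T$ is the continuous function equal to $\ell_T$ on each $T\in\mathcal T$.

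The *transformed plane* is the image under $\mathbf x\mapsto H^{1/2}\mathbf x$, which agrees with the rescaling in [4] up to a similarity. An invertible linear map preserves triangulations and linear interpolation. We therefore work in the transformed plane, where $f(\mathbf x)$ is $|\mathbf x|^2$ plus an affine function.

If the circumcircle of $T$ has center $\mathbf c$ and radius $R$, then

$$\ell_T(\mathbf x)-f(\mathbf x)=R^2-|\mathbf x-\mathbf c|^2, \tag{2.1}$$

because the two sides differ by an affine function that vanishes at the three corners. Our other tool is Jensen's inequality, in the form

$$g\le \ell_T \text{ on } T, \quad\text{if } g \text{ is convex on } T \text{ and equals } f \text{ at its corners.} \tag{2.2}$$

## 3. Delaunay triangulation.

Following [4] and [8], we call a triangulation *Delaunay* if it passes this edge test: whenever two adjacent triangles form a strictly convex quadrilateral, neither circumcircle has the fourth vertex strictly inside it. Cocircular vertices are allowed. A triangulation whose circumcircles enclose no vertices at all passes the test trivially, so our results cover that definition too.

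We quote one result, which is used only for the construction of the triangulation and its cost. *Given $N$ points in the plane, not all collinear, one can compute in $O(N\log N)$ arithmetic operations and comparisons a triangulation of their convex hull, with these points as vertices, such that none lies strictly inside a circumcircle* [7]. The proof in [4] quotes the same time bound from [11].

### 3.1. Optimality for the model problem.

A triangulation is *globally optimal* if its maximum error is least among triangulations with the same region and vertices. It is *locally optimal* if, whenever two adjacent triangles form a strictly convex quadrilateral, the other diagonal does not give a smaller maximum error on that quadrilateral.

**THEOREM 1.** *Let $f$ be a quadratic with positive definite Hessian. Let $\mathcal D$ be a triangulation of $\Omega$ with vertex set $V$ that is Delaunay in the transformed plane. Then every triangulation $\mathcal T$ of $\Omega$ with vertex set $V$ satisfies*

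$$0\le p_{\mathcal D}-f\le p_{\mathcal T}-f\quad\text{throughout }\Omega, \tag{3.1}$$

*and $\mathcal D$ is locally optimal. If $\Omega$ is the convex hull of $N$ points, not all collinear, such a $\mathcal D$ can be computed in $O(N\log N)$ time. This order is optimal among algorithms that branch on sign tests.*

**LEMMA 1.** *If $T,T'\in\mathcal D$ share an edge, then $p_{\mathcal D}=\max(\ell_T,\ell_{T'})$ on $T\cup T'$.*

*Proof of Lemma 1.* Let $T=BCD$ and $T'=ABD$. The vertex $A$ is not strictly inside the circumcircle of $T$. If it were, the segment $AC$ would cross the line $BD$ inside the circle, hence between $B$ and $D$, and $ABCD$ would be a strictly convex quadrilateral failing the test.

By (2.1), then, $\ell_T(A)\le f(A)=\ell_{T'}(A)$. The affine function $\ell_{T'}-\ell_T$ vanishes on the line $BD$ and is nonnegative at $A$. So it is nonnegative on $T'$ and nonpositive on $T$. ∎

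**LEMMA 2.** *The function $p_{\mathcal D}$ is convex on every triangle $S\in\mathcal T$.*

*Proof of Lemma 2.* Take a segment in $S$ and cut it into finitely many pieces, each lying in a triangle of $\mathcal D$. No cut point is in $V$, since $S$ meets $V$ only in its corners, and a corner is not interior to a segment in $S$. Hence two consecutive pieces lie in one triangle, or in two triangles sharing an edge. By Lemma 1, the slope of $p_{\mathcal D}$ along the segment does not decrease from one piece to the next. So $p_{\mathcal D}$ is convex along the segment. ∎

*Proof of Theorem 1.* Apply (2.2) to $f$ on each triangle of $\mathcal D$ and then, using Lemma 2, to $p_{\mathcal D}$ on each triangle of $\mathcal T$. This gives

$$f\le p_{\mathcal D}\le p_{\mathcal T},$$

which is (3.1). Two adjacent triangles of $\mathcal D$ are themselves a Delaunay triangulation of their quadrilateral, so (3.1) for that quadrilateral gives local optimality.

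Transforming the vertices takes $O(N)$ operations, after which the quoted algorithm supplies $\mathcal D$. The matching lower bound is the standard sorting argument, given in Appendix A. ∎

**COROLLARY.** *Under the hypotheses of Theorem 1, $\mathcal D$ is globally optimal. It also minimizes the $L_q(\Omega)$ norm of the error for every $1\le q<\infty$.*

*Proof.* Take norms in (3.1). ∎

The ingredients of this argument have appeared in related settings. Lemma 1 is the familiar fact that a Delaunay edge lifts to a convex fold [3]. Checking convexity along segments is likewise standard, and functions that are convex along the segments of a polygon are studied by Aichholzer et al. [1]. Our contribution is only to confine that check to the competing triangles and finish with (2.2). We have not seen the proof arranged in this way, although so elementary an argument may be folklore.

## Appendix A.

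**Lower bound for the running time.** The argument is the reduction from sorting found in [11]. We consider deterministic algorithms that output triangles as triples of vertex indices. They may do arbitrary arithmetic, but the output must be determined by the outcomes of their sign tests, each of which has at most three outcomes.

For $N\ge3$, take the vertices $(0,1)$ and $(t_1,0),\dots,(t_{N-1},0)$, with the $t_i$ distinct. Every triangle must join $(0,1)$ to two consecutive points on the axis. The triangulation is therefore unique, and it determines the order of the $t_i$ up to reversal. Hence there are $(N-1)!/2$ different outputs, and some input requires at least

$$\log_3\big((N-1)!/2\big)$$

tests. This quantity has order $N\log N$.

## Appendix B.

**Verification of Example 2.** If a triangle $S$ lies in a disc with center $\mathbf z$ and radius $r$, its error is at most $r^2$. Indeed, $\ell_S(\mathbf x)-f(\mathbf x)+|\mathbf x-\mathbf z|^2$ is affine and is at most $r^2$ at the corners.

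The points $A,C,B,D,E$ form a strictly convex pentagon. The triangulation $\{ABC,ABD,ADE\}$ has two interior edges.

- *Edge $AB$.* The circumcircle of $ABC$ has center $(0,-3)$ and radius $5$, and $D$ is at squared distance $26$ from this center. By (2.1) and the sign argument of Lemma 1, $C$ is also outside the circumcircle of $ABD$. So $AB$ passes the test and is optimal for $ACBD$ by Theorem 1.
- *Edge $AD$.* The quadrilateral $ABDE$ lies in the disc of radius $4$ about the origin, so either diagonal gives error at most $16$. Either diagonal gives error exactly $16$ at the midpoint of the side $AB$, so the two tie.

The triangulation is thus locally optimal. Its maximum error is $25$, attained at the point $(0,-3)$ of $ABC$.

In the other triangulation, $ACE$ and $BCE$ have squared circumradii $85/4$ and $15725/676$, and $BDE$ lies in the disc of radius $4$. All three errors are below $24$.
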